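# APPROXIMATELY ADDITIVE ENTROPIES OF PARTITIONS

Claude

*Autonomous unpublished manuscript*

Consider a finitely additive probability space with the Darboux property, for instance a nonatomic probability space. We show that a Banach-space-valued function of finite partitions which is additive on independent partitions **up to an error $\varepsilon$** lies within $3\varepsilon$ of a unique additive partition entropy, and that this entropy has the form $H_P+L_{\mathfrak m}$. No regularity is assumed. The constant $3$ is optimal on every such probability space and for every nonzero Banach space. Sobieszek's description of additive partition entropies is the real-valued case with $\varepsilon=0$.

*AMS subject classifications:* Primary 94A17; secondary 39B82, 60A10

*Keywords and phrases:* additive entropy, partition entropy, independent algebras, Hyers–Ulam stability

## 1. Introduction

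Paszkiewicz and Sobieszek [7] described the continuous real functions of finite partitions that are additive on independent partitions. Sobieszek [8, Theorem 1] then removed continuity: on a space with the Darboux property, every additive function is the sum of a classical additive entropy $H_P$ and a term $L_{\mathfrak m}$ given by an endomorphism-valued measure. Here we weaken the remaining hypothesis on the function, additivity itself. We prove that the same description holds, with the best possible error, when additivity holds only up to a bounded error.

For functions that depend only on the measures of atoms, this follows from Hyers' theorem [5], with constant $1$. Stability has also been studied for equations satisfied by entropies of probability vectors [4, 6] and for additivity on orthogonal vectors [1, 3]. We know of no earlier stability result for general partition entropies.

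The argument of [7, 8] passes from one partition to another by exchanging small sets. The number of exchanges is unbounded, so errors would accumulate. We keep the idea of measuring the effect of an exchange by a cocycle $\Delta(V,W)$, but we perform arbitrarily many exchanges at once, with a bounded number of appeals to additivity. A second construction gives the constant $3$. The proof does not use the theorems of [7, 8].

## 2. The results

Let $P$ be a finitely additive probability on an algebra $\mathcal X$ of subsets of $\Omega$. As in [7, 8], we assume the *Darboux property*: every $A\in\mathcal X$ has subsets in $\mathcal X$ of all measures between $0$ and $P(A)$. Let $\mathfrak A$ be the family of finite subalgebras of $\mathcal X$. When $\mathcal A,\mathcal B\in\mathfrak A$ are independent, we write $\mathcal A\perp\mathcal B$ and denote their join $\mathcal A\vee\mathcal B$ by $\mathcal A\cdot\mathcal B$. Logarithms are to base $2$.

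Let $E$ be a real Banach space and $\varepsilon\ge0$. A function $I\colon\mathfrak A\to E$ is *$\varepsilon$-additive* if
$$\|I(\mathcal A\cdot\mathcal B)-I(\mathcal A)-I(\mathcal B)\|\le\varepsilon\qquad\text{whenever }\mathcal A\perp\mathcal B .$$
A $0$-additive function is an *additive partition entropy*.

A *probability vector* is a finite list of positive numbers with sum $1$. An *additive entropy* is an $E$-valued function $H$ of probability vectors which ignores the order of entries and satisfies $H(p\otimes q)=H(p)+H(q)$. Applying $H$ to the nonzero measures of the atoms of $\mathcal A$ gives an additive partition entropy $H_P(\mathcal A)$. Finally, $\operatorname{Hom}(\mathbb R,E)$ is the group of all additive maps $\mathbb R\to E$.

**Example 1** (cf. [8]). *Let $\mathfrak m\colon\mathcal X\to\operatorname{Hom}(\mathbb R,E)$ be finitely additive and zero on null sets. Summation over the non-null atoms $A$ of $\mathcal A$ defines an additive partition entropy*
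$$L_{\mathfrak m}(\mathcal A)=\sum_A\mathfrak m(A)\Big(\log\frac1{P(A)}\Big).$$

**Example 2.** *Fix $V\in\mathcal X$ with $0<P(V)<1$ and a unit vector $e\in E$. Put $I(\mathcal A)=3\varepsilon e$ if $V\in\mathcal A$, and $I(\mathcal A)=\varepsilon e$ otherwise. Then $I$ is $\varepsilon$-additive.*

Indeed, $V$ cannot belong to both of two independent algebras, and if it belongs to one of them, it belongs to their join. Hence $I(\mathcal A\cdot\mathcal B)-I(\mathcal A)-I(\mathcal B)=\pm\varepsilon e$.

**Theorem 1.** *Let $P$ have the Darboux property, let $E$ be a real Banach space, and let $I\colon\mathfrak A\to E$ be $\varepsilon$-additive. Then*
$$\|I(\mathcal A)-H_P(\mathcal A)-L_{\mathfrak m}(\mathcal A)\|\le3\varepsilon\qquad(\mathcal A\in\mathfrak A)$$
*for some additive entropy $H$ and some finitely additive $\mathfrak m\colon\mathcal X\to\operatorname{Hom}(\mathbb R,E)$ which is zero on null sets. The sum $H_P+L_{\mathfrak m}$ is the only additive partition entropy at bounded distance from $I$. For every such $P$, every $E\ne\{0\}$ and every $\varepsilon>0$, the constant $3$ is the least possible.*

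The theorem rests on two propositions.

**Proposition 1.** *If $I$ is $\varepsilon$-additive, then $\|I-H_P-L_{\mathfrak m}\|\le445\varepsilon$ on $\mathfrak A$ for some $H$ and $\mathfrak m$ as in Theorem 1.*

**Proposition 2.** *If $I$ is $\varepsilon$-additive and bounded, then $\|I\|\le3\varepsilon$ on $\mathfrak A$.*

*Proof of Theorem 1.* Take $H$ and $\mathfrak m$ from Proposition 1 and apply Proposition 2 to $I-H_P-L_{\mathfrak m}$. This gives the estimate. Proposition 2 with $\varepsilon=0$ says that a bounded additive partition entropy vanishes, which gives uniqueness. In particular, the only additive partition entropy at bounded distance from the function of Example 2 is $0$, and that distance is $3\varepsilon$. □

To prove the propositions we use the language of random variables. A *variable* is a map $\xi$ from $\Omega$ to a finite set, with fibres in $\mathcal X$. It generates an algebra $\sigma(\xi)\in\mathfrak A$, and we write $I(\xi)=I(\sigma(\xi))$. The function $L(\xi)$ equals $-\log P(\xi=x)$ on each non-null fibre $\{\xi=x\}$. Equalities between functions on $\Omega$ are understood to hold off a null set. Thus $L(\xi,\eta)=L(\xi)+L(\eta)$ when $\xi\perp\eta$. Two observations will be used repeatedly.

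* To finitely many given variables we can adjoin a new one with any prescribed conditional law on a finite set. It suffices to cut their joint fibres using the Darboux property.
* Given finitely many algebras, let $\mathcal D$ be their join, and let the *null algebra* $\mathcal N$ be generated by the null atoms of $\mathcal D$. Joining $\mathcal N$ does not affect independence. If two subalgebras of $\mathcal D$ agree modulo null sets, their joins with $\mathcal N$ are equal.

Fix an $\varepsilon$-additive $I$. Our first lemma uses the modular subtraction of [7, Proposition 2], applied to all sizes of atoms simultaneously.

**Lemma 1.** *If $L(\xi)=L(\xi')$, then $\|I(\xi)-I(\xi')\|\le4\varepsilon$.*

*Proof.* Put $\ell=L(\xi)$. On a non-null set $\{\ell=x\}$, each of $\xi,\xi'$ is uniformly distributed on $k_x=2^xP(\ell=x)$ values. Let $N$ be a common multiple of the $k_x$. Adjoin $w$, uniform on $\mathbb Z/N$ and independent of $(\xi,\xi')$, and put $\zeta=(\ell,\,w\bmod k_\ell)$.

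Modulo null sets, $\sigma(\xi)=\sigma(\ell,u)$, where $u$ is uniform on $\{0,\dots,k_x-1\}$ given $\ell=x$. Let $\beta=w-u\bmod N$. Then $\beta$ is uniform given $\xi$. It is also uniform given $\zeta$, because $w$ is then uniform on a coset of the subgroup generated by $k_x$, while $u$ runs independently and uniformly over a set of coset representatives. Both $(\xi,\beta)$ and $(\zeta,\beta)$ generate $\sigma(\ell,u,w)$ modulo null sets. For $\mathcal B=\sigma(\beta)\vee\mathcal N$ we therefore have
$$\sigma(\xi)\cdot\mathcal B=\sigma(\zeta)\cdot\mathcal B,$$
and so $\|I(\xi)-I(\zeta)\|\le2\varepsilon$. The same argument applies to $\xi'$, with the same $\zeta$. □

The *spectrum* of a probability vector $r$ is the finitely supported function
$$\rho(x)=\sum_{s:\ r_s=2^{-x}}r_s\qquad(x\in\mathbb R).$$
Følner sets [2] provide vectors with nearly translation-invariant spectra.

**Lemma 2.** *Let $T\subset\mathbb R$ be finite and $\delta>0$.*

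(i) *There is a probability vector whose spectrum satisfies*
$$\sum_x|\rho(x+t)-\rho(x)|<\delta\quad(t\in T),\qquad\sum_{x:\ \rho(x)>0}2^{-x}<\delta.$$

(ii) *There are a probability vector $q=(q_s)_{s\in S}$ and laws $\pi_t$ on $S\times S$, $t\in T$, such that $\pi_t$ is concentrated on pairs $(s,s')$ with $\log(q_s/q_{s'})=t$, and its marginals satisfy $\pi_t^1,\pi_t^2\le(1+\delta)q$. If $0\in T$, then $\pi_0$ is concentrated on the diagonal.*

*Proof.* (i) The group generated by $T$ is isomorphic to some $\mathbb Z^d$. A large box $F$ in it satisfies $|F\triangle(F+t)|<\delta|F|/2$ for $t\in T$. For a large integer $c$ and each $x\in F$, take $\lfloor2^{x+c}/|F|\rfloor$ entries equal to $2^{-x-c}$. If necessary, add one more entry to make the sum $1$.

As $c\to\infty$, the $\ell^1$ distance between the spectrum and the uniform law on $F+c$ tends to $0$. This gives the first inequality. Dividing every entry into $k$ equal parts translates the spectrum by $\log k$, and for large $k$ gives the second inequality as well.

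(ii) By (i), choose $q$ whose spectrum satisfies
$$c_t:=\sum_x\min\{\rho(x),\rho(x+t)\}\ge\frac1{1+\delta}\qquad(t\in T).$$
Draw $x$ with probability $\min\{\rho(x),\rho(x+t)\}/c_t$. Then draw $s$ uniformly among the indices with $q_s=2^{-x}$, and $s'$ uniformly among those with $q_{s'}=2^{-x-t}$. For $t=0$ take $s'=s$. There are $\rho(x)/q_s$ choices for $s$, so $\pi_t^1(s)\le q_s/c_t$. The same bound holds for $\pi_t^2$. □

We now formalize simultaneous exchanges. A *frame* $\tau=(V_i,W_i)_{i=1}^n$ consists of $2n$ pairwise disjoint sets with $P(V_i)=P(W_i)>0$, such that the complement $R$ of their union has positive measure. A pair of variables $(\xi,\xi')$ with values in the same finite set is a *$\tau$-pair* if

(a) $\xi=\xi'$ on $R$, and $P(R\cap\{\xi=x\})>0$ whenever $P(\xi=x)>0$;

(b) for each $i$, the conditional law of $(\xi,\xi')$ on $V_i$ equals that of $(\xi',\xi)$ on $W_i$.

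The two members of a $\tau$-pair have the same law. We say that the pair has *type* $t\in\mathbb R^n$ if
$$L(\xi')-L(\xi)=\sum_it_i(1_{W_i}-1_{V_i}).$$
The *join* of $(\xi,\xi')$ and $(\eta,\eta')$ is the pair $((\xi,\eta),(\xi',\eta'))$.

**Lemma 3.** *For every $\tau$-pair $(\xi,\xi')$ and every $t\in\mathbb R^n$ there is a $\tau$-pair $(\eta,\eta')$ of type $t$ such that $\eta\perp\xi$, $\eta'\perp\xi'$, and the join of the two pairs is a $\tau$-pair. Moreover, $\eta=\eta'$ on $V_i\cup W_i$ whenever $t_i=0$.*

*Proof.* Using (a), choose $\delta>0$ such that
$$(1+\delta)\,P(\{\xi=x\}\setminus R)<P(\xi=x)$$
for every non-null fibre. Apply Lemma 2(ii) to $T=\{t_1,\dots,t_n\}$. On $W_i$ let $(\eta,\eta')$ have law $\pi_{t_i}$, and on $V_i$ let $(\eta',\eta)$ have law $\pi_{t_i}$, in both cases conditionally independently of $(\xi,\xi')$. On $R\cap\{\xi=x\}$ let $\eta=\eta'$ have the law $\nu_x$ defined by
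$$P(R\cap\{\xi=x\})\,\nu_x=P(\xi=x)\,q-\sum_i\Big[P(W_i\cap\{\xi=x\})\,\pi^1_{t_i}+P(V_i\cap\{\xi=x\})\,\pi^2_{t_i}\Big].$$
The total mass of $\nu_x$ is $1$, and by the choice of $\delta$ all its entries are positive. The formula says precisely that $\eta$ has law $q$ and is independent of $\xi$.

The pair $(\eta,\eta')$ and the join satisfy (b) by construction, and (a) by the positivity of $\nu_x$. Hence $(\xi',\eta')$ has the same law as $(\xi,\eta)$. In particular, $\eta'$ has law $q$ and is independent of $\xi'$. The remaining assertions follow from the supports of the $\pi_{t_i}$. □

We recall Hyers' theorem [5] in its form for commutative semigroups. If a map $\varphi$ into $E$ satisfies $\|\varphi(x+y)-\varphi(x)-\varphi(y)\|\le c$ for all $x,y$, then $x\mapsto\lim_k2^{-k}\varphi(2^kx)$ is additive and lies within $c$ of $\varphi$. Also, two additive maps into $E$ at bounded distance from each other coincide.

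**Lemma 4.** *For every frame $\tau$ there is a unique additive map $h_\tau\colon\mathbb R^n\to E$ such that*
$$\|I(\xi')-I(\xi)-h_\tau(t)\|\le74\varepsilon\tag{1}$$
*for all $t\in\mathbb R^n$ and all $\tau$-pairs $(\xi,\xi')$ of type $t$.*

*Proof.* Write $D(\xi,\xi')=I(\xi')-I(\xi)$. Let $(\xi_1,\xi_1')$ and $(\xi_2,\xi_2')$ be $\tau$-pairs of type $t$.

Suppose first that their join is a $\tau$-pair. Apply Lemma 3 to this join and to $-t$, obtaining $(\eta,\eta')$. Then $L(\xi_j,\eta)=L(\xi_j',\eta')$ for $j=1,2$. Lemma 1 and two uses of $\varepsilon$-additivity give $\|D(\xi_j,\xi'_j)+D(\eta,\eta')\|\le6\varepsilon$. Thus $D(\xi_1,\xi_1')$ and $D(\xi_2,\xi_2')$ differ by at most $12\varepsilon$.

In general, adjoin a third pair which, conditionally on each of the sets $V_i,W_i,R$, has the same law as the first pair and is independent of both given pairs. It is a $\tau$-pair of type $t$, and its join with either given pair satisfies (a) and (b). Consequently
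$$\|D(\xi_1,\xi_1')-D(\xi_2,\xi_2')\|\le24\varepsilon.\tag{2}$$

Pairs of every type exist, by Lemma 3 applied to a constant pair. Choose one of each type $t$ and let $\varphi(t)$ be its value of $D$. Apply Lemma 3 to the chosen pair of type $s$ and to $t$. The resulting join has type $s+t$, and its value of $D$ is within $2\varepsilon$ of the sum of the values for its two factors. Using (2) twice, we get
$$\|\varphi(s+t)-\varphi(s)-\varphi(t)\|\le50\varepsilon.$$
Hyers' theorem and (2) give (1) and uniqueness. □

Call $(V,W)$ *admissible* if it is a frame with $n=1$, that is, if $V,W$ are disjoint and $0<P(V)=P(W)<1/2$. For such a pair put
$$\Delta(V,W)=h_{(V,W)}\in\operatorname{Hom}(\mathbb R,E).$$
This takes the place of the cocycle in [7, Proposition 4]. The next lemma is the counterpart of [8, Lemma 1]. We obtain it by extending a homomorphism, without solving a 2-cocycle equation.

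**Lemma 5.** *There is a finitely additive $\mathfrak m\colon\mathcal X\to\operatorname{Hom}(\mathbb R,E)$, zero on null sets, such that for every frame*
$$h_\tau(t)=\sum_i\big(\mathfrak m(W_i)-\mathfrak m(V_i)\big)(t_i).$$

*Proof.* We first establish several identities. In each case (1) shows that two additive maps are at bounded distance, so they are equal.

If all coordinates of $t$ other than $t_i$ vanish, the $\tau$-pair of type $t$ from Lemma 3 is also a $(V_i,W_i)$-pair of type $t_i$. Since $h_\tau$ is additive, this gives
$$h_\tau(t)=\sum_i\Delta(V_i,W_i)(t_i)\qquad(t\in\mathbb R^n).\tag{3}$$
A $\tau$-pair of type $(t,\dots,t)$ is a $(\bigcup V_i,\bigcup W_i)$-pair of type $t$. Hence, for every frame,
$$\Delta\Big(\bigcup_iV_i,\bigcup_iW_i\Big)=\sum_i\Delta(V_i,W_i).\tag{4}$$
A $(V,W)$-pair of type $t$ is a $(W,V)$-pair of type $-t$, so $\Delta(W,V)=-\Delta(V,W)$. Changing an admissible pair by null sets does not change $\Delta$.

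Next, for disjoint $U,V,W$ of common measure $\theta\in(0,1/3)$, we claim that
$$\Delta(U,W)=\Delta(U,V)+\Delta(V,W).\tag{5}$$
Fix $t\in\mathbb R$ and take $q,\pi_t$ from Lemma 2(ii) with $3\theta(1+\delta)<1$. Let $(\alpha,\beta)$ have conditional law $\pi_t$ on each of $U,V,W$. For $X\in\{U,V,W\}$, let $\xi_X$ equal $\beta$ on $X$ and $\alpha$ on the other two sets. On the rest of $\Omega$ let the three variables coincide and have the strictly positive conditional law
$$\frac{q-\theta(2\pi_t^1+\pi_t^2)}{1-3\theta}.$$
Each $\xi_X$ has law $q$, and for $X\ne Y$ the pair $(\xi_X,\xi_Y)$ is an $(X,Y)$-pair of type $t$. As $D(\xi_U,\xi_W)=D(\xi_U,\xi_V)+D(\xi_V,\xi_W)$, the two sides of (5) differ by at most $222\varepsilon$ at every $t$. This proves (5).

We now show that for arbitrary admissible pairs $(V_i,W_i)$, $1\le i\le n$, which need not form a frame,
$$\sum_i(1_{W_i}-1_{V_i})=0\quad\Longrightarrow\quad\sum_i\Delta(V_i,W_i)=0.\tag{6}$$
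Divide $\Omega$ into $k>2n+1$ sets of equal measure, independently of the algebra generated by all $V_i,W_i$. By (4) we can treat these $k$ sets separately. So assume that all $V_i,W_i$ lie in a set $Y$ of measure $1/k$. Outside $Y$ choose disjoint sets $X_1,\dots,X_n,Z$ with $P(X_i)=P(V_i)$ and $P(Z)=P(X)$, where $X=\bigcup X_i$.

List as $C_1,\dots,C_r$ the non-null atoms of the algebra generated by all $V_i,W_i$, repeating each atom as many times as there are indices $i$ for which $V_i$ contains it. By hypothesis, the $W_i$ give the same list. Divide $Z$ into sets $Z_j$ with $P(Z_j)=P(C_j)$. Cutting each $X_i$ to match the atoms of $V_i$ divides $X$ into sets $X'_j$ with $P(X'_j)=P(C_j)$. By (4) and (5),
$$\sum_i\Delta(X_i,V_i)=\sum_j\Delta(X_j',C_j)=\sum_j\big[\Delta(X'_j,Z_j)+\Delta(Z_j,C_j)\big]=\Delta(X,Z)+\sum_j\Delta(Z_j,C_j).$$
The same computation gives the same value for $\sum_i\Delta(X_i,W_i)$. Subtracting and using (5) proves (6).

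Consider the group of integer-valued simple functions modulo null functions. By (6) and antisymmetry, the rule $1_W-1_V\mapsto\Delta(V,W)$ defines a homomorphism on the subgroup generated by these differences. The group $\operatorname{Hom}(\mathbb R,E)$ is divisible, so this homomorphism extends to the whole group. Let $\mathfrak m(V)$ be the value of an extension at $1_V$. The required formula is then (3). □

*Proof of Proposition 1.* Take $\mathfrak m$ from Lemma 5 and put $I_1=I-L_{\mathfrak m}$. This function is $\varepsilon$-additive.

Let $\xi,\xi'$ be independent with the same law $p=(p_1,\dots,p_d)$, where $d\ge2$. For $x<y$ put
$$V_{xy}=\{\xi=y,\ \xi'=x\},\qquad W_{xy}=\{\xi=x,\ \xi'=y\},\qquad t_{xy}=\log(p_x/p_y).$$
These sets form a frame $\tau$, and $(\xi,\xi')$ is a $\tau$-pair of type $t$. Moreover,
$$L_{\mathfrak m}(\xi')-L_{\mathfrak m}(\xi)=\sum_{x<y}\big(\mathfrak m(W_{xy})-\mathfrak m(V_{xy})\big)(t_{xy})=h_\tau(t).$$
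Thus $\|I_1(\xi')-I_1(\xi)\|\le74\varepsilon$ by (1). For $d=1$ the same bound follows from Lemma 1. Any two variables with the same law can be compared with a third copy independent of both. Their values of $I_1$ therefore differ by at most $148\varepsilon$.

For each probability vector $p$, taken up to order, choose a variable $\xi_p$ with that law and put $\psi(p)=I_1(\xi_p)$. Adjoining to $\xi_p$ an independent variable with law $q$, we obtain
$$\|\psi(p\otimes q)-\psi(p)-\psi(q)\|\le\varepsilon+2\cdot148\varepsilon=297\varepsilon.$$
Hyers' theorem gives an additive entropy $H$ within $297\varepsilon$ of $\psi$. Hence $\|I_1-H_P\|\le445\varepsilon$. □

Proposition 2 needs a different idea. The usual argument would take a high power of $\mathcal A$, but a nontrivial algebra is not independent of itself. Instead we trade $\mathcal A$ many times for algebras which are independent of one another. The next lemma supplies a single trade.

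**Lemma 6.** *Let $p=(p_1,\dots,p_d)$ be a probability vector and $\delta>0$. On some finite probability space there are variables $a,c,g,c'$, with $a$ of law $p$, such that*

(i) *$a\perp c$, $a\perp c'$ and $g\perp c'$;*

(ii) *$\sigma(a,c)=\sigma(g,c')$;*

(iii) *$|\Pr(a=i\mid g=y)-p_i|\le\delta p_i$ for every $i$ and every value $y$ of $g$.*

*Proof.* For a map $w$ of $\{1,\dots,d\}$ into itself put $p_w=\prod_kp_{w(k)}$. These numbers sum to $1$. Let $\kappa=p_{\mathrm{id}}$. Take probability vectors $r,v$, to be specified later. Let $g_0$ take the value $(w,s)$, for $w\ne\mathrm{id}$, with probability $p_wr_s$, and the value $(\mathrm{id},j)$ with probability $\kappa v_j$. Let $z$ be independent of $g_0$ with law $p$. Put $a=w(z)$, where $w$ is the first coordinate of $g_0$. Then $a$ has law $p$ and $a\perp z$.

Given $a=i$, the conditional probabilities of the values of $(g_0,z)$ are the numbers $\kappa v_j$ together with the numbers
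$$r_s\,p_z\prod_{k\ne z}p_{w(k)}\qquad(w(z)=i,\ w\ne\mathrm{id}).$$
Here the pair consisting of $z$ and the restriction of $w$ to $\{k:k\ne z\}$ runs once through all possibilities but one. The exception is $z=i$ with the identity restriction, and for it $p_z\prod_{k\ne z}p_{w(k)}=\kappa$. So the list of conditional probabilities, up to order, does not depend on $i$. Number the values of $(g_0,z)$ within each set $\{a=i\}$ in order of decreasing probability. This defines a variable $c_0$ with
$$c_0\perp a,\qquad\sigma(a,c_0)=\sigma(g_0,z).$$

Independently of $(g_0,z)$, draw $\iota$ uniformly from the permutations of the values of $g_0$ that preserve their probabilities. Set
$$g=\iota(g_0),\qquad c=(c_0,\iota),\qquad c'=(z,\iota).$$
Given $(z,\iota)$, the variable $g$ has the law of $g_0$, so $g\perp c'$. The other assertions in (i) and (ii) are immediate. Given $(g_0,z)$, the variable $g$ is uniform among the values having the same probability as $g_0$. Therefore
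$$\Pr(a=i\mid g=y)=\Pr\big(a=i\mid L(g_0)=x\big),\qquad x=-\log\Pr(g_0=y).\tag{7}$$

It remains to choose $r$ and $v$. Let $\rho$ be the spectrum of $r$, and put $\alpha_w(i)=\sum_{k:\,w(k)=i}p_k$. Since $\alpha_{\mathrm{id}}(i)=p_i$, we have
$$e_i(x):=\Pr(a=i,\,L(g_0)=x)-p_i\Pr(L(g_0)=x)=\sum_{w\ne\mathrm{id}}p_w\,\rho(x+\log p_w)\,\big(\alpha_w(i)-p_i\big).$$
This does not depend on $v$. It vanishes outside the finite set $F$ of those $x$ for which $\rho(x+\log p_w)>0$ for some $w\ne\mathrm{id}$. As $\sum_{w\neq\mathrm{id}}p_w(\alpha_w(i)-p_i)=0$, we get
$$|e_i(x)|\le e(x):=\sum_{w\ne\mathrm{id}}p_w\,|\rho(x+\log p_w)-\rho(x)|.$$

Let $p_*=\min_ip_i$. Choose $\gamma>0$ with $\gamma/(\delta p_*)+\gamma<\kappa$. Take $r$ from Lemma 2(i), applied to $\gamma$ and the set of all numbers $\log p_w$. Then $\sum_xe(x)<\gamma$ and $\sum_{x\in F}2^{-x}<\gamma$.

For each $x\in F$, let $\lceil2^xe(x)/(\delta p_*)\rceil$ of the numbers $\kappa v_j$ equal $2^{-x}$. Their total is less than $\kappa$, so one further entry completes $v$ to a probability vector. For $x\in F$ we now have $\Pr(L(g_0)=x)\ge e(x)/(\delta p_*)$. Hence $|e_i(x)|\le\delta p_i\Pr(L(g_0)=x)$ for all $x$, and (7) gives (iii). □

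*Proof of Proposition 2.* Let $M=\sup\|I\|$. Fix $\mathcal A\in\mathfrak A$ and $n\ge2$, and let $p$ list the nonzero measures of the atoms of $\mathcal A$.

We first build a chain of $n$ trades on a finite probability space. Let $a$ have law $p$. Let the triples $(c_k,g_k,c_k')$, $1\le k\le n$, be conditionally independent given $a$, each distributed jointly with $a$ as in Lemma 6. The parameter $\delta\in(0,1)$ is chosen below. Put
$$b_k=(c_1',\dots,c_k',c_{k+1},\dots,c_n),\qquad0\le k\le n.$$
Given $a$, the coordinates of $b_k$ are independent, with laws that do not depend on $a$. Hence $b_k\perp a$, and for $k\ge1$ the tuple of coordinates other than the $k$th is independent of $(a,c_k,g_k,c'_k)$. By Lemma 6(i) and (ii),
$$a\perp b_{k-1},\qquad g_k\perp b_k,\qquad\sigma(a,b_{k-1})=\sigma(g_k,b_k)\qquad(1\le k\le n).\tag{8}$$

Let $\mu$ be the law of $\mathbf g=(g_1,\dots,g_n)$. For $\mu(y)>0$ define $u(i,y)$ by $\Pr(a=i\mid\mathbf g=y)=p_i(1+u(i,y))$. By Lemma 6(iii), each ratio $\Pr(g_k=y_k\mid a=i)/\Pr(g_k=y_k)$ lies in $[1-\delta,1+\delta]$. Bayes' formula gives
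$$1+u(i,y)\ge\Big(\frac{1-\delta}{1+\delta}\Big)^n.$$
Choose $\delta$ so small that this implies $u\ge-1/n$.

Next we couple $n$ copies of the chain, using a familiar linear perturbation of a product law. Consider the weights
$$p_i\,\mu(y^1)\cdots\mu(y^n)\Big(1+\sum_{j=1}^nu(i,y^j)\Big).\tag{9}$$
They are nonnegative. Since $\sum_ip_iu(i,y)=0$ and $\sum_y\mu(y)u(i,y)=0$, they define a law for $(a,\mathbf g^1,\dots,\mathbf g^n)$ with two properties: the variables $\mathbf g^1,\dots,\mathbf g^n$ are mutually independent, and each $(a,\mathbf g^j)$ has the law of $(a,\mathbf g)$.

Realize (9) on $\Omega$ with $\sigma(a)=\mathcal A$. For each $j$ adjoin $b^j_0,\dots,b^j_n$ so that $(a,\mathbf g^j,b_0^j,\dots,b_n^j)$ has the law of the chain. Let $\mathcal N$ be the null algebra of all these variables, and put
$$\mathcal G_k^j=\sigma(g_k^j),\qquad\mathcal B_k^j=\sigma(b_k^j)\vee\mathcal N.$$
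By (8), $\mathcal A\cdot\mathcal B^j_{k-1}=\mathcal G_k^j\cdot\mathcal B_k^j$. Consequently
$$\|I(\mathcal A)+I(\mathcal B_{k-1}^j)-I(\mathcal G_k^j)-I(\mathcal B_k^j)\|\le2\varepsilon.$$
On summing over $1\le j,k\le n$, the terms $I(\mathcal B_k^j)$ telescope, and we obtain
$$\Big\|n^2I(\mathcal A)-\sum_{j,k}I(\mathcal G_k^j)\Big\|\le2n^2\varepsilon+2nM.$$
For fixed $k$ the algebras $\mathcal G_k^1,\dots,\mathcal G_k^n$ are mutually independent, so
$$\Big\|\sum_jI(\mathcal G_k^j)\Big\|\le\|I(\mathcal G^1_k\cdots\mathcal G_k^n)\|+(n-1)\varepsilon\le M+n\varepsilon.$$
Together these estimates give $\|I(\mathcal A)\|\le3\varepsilon+3M/n$. Let $n\to\infty$. □

Both propositions, and with them Theorem 1, are now established. We close with two consequences of the proof.

**Remark 1.** *Suppose, in addition to the hypotheses of Theorem 1, that $I$ is bounded on algebras with two atoms. Then one can take $\mathfrak m(V)(t)=t\,m(V)$, where $m\colon\mathcal X\to E$ is finitely additive and zero on null sets.*

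Indeed, let $(V,W)$ be admissible. For small $|t|$ there is a two-valued $\xi$ with $W\subset\{\xi=1\}$, $V\subset\{\xi=2\}$ and $P(\xi=1)/P(\xi=2)=2^t$, both fibres having measure greater than $P(V)$. Interchanging the values on $V\cup W$ produces a $(V,W)$-pair of type $t$. By (1), the additive map $\Delta(V,W)$ is bounded near $0$, hence $\mathbb R$-linear. The extension in Lemma 5 can then be made within the divisible group of $\mathbb R$-linear maps.

**Remark 2.** *Let $\mathbb K$ be a subfield of $\mathbb R$ and $\Gamma=\log\mathbb K_{>0}$. Suppose that $P$ takes values in $\mathbb K$, and require the Darboux property only for measures belonging to $\mathbb K$. Then Theorem 1 holds with $H$ defined on probability vectors with entries in $\mathbb K$, and with $\mathfrak m$ taking values in $\operatorname{Hom}(\Gamma,E)$.*

To see this, restrict all types to $\Gamma^n$ and take $T\subset\Gamma$ in Lemma 2. The vectors built in Lemmas 2 and 6 then have entries in $\mathbb K$. Every other probability prescribed in the proof arises from these entries and from values of $P$ by field operations and minima. Finally, $\operatorname{Hom}(\Gamma,E)$ is divisible, so the extension in Lemma 5 is still available. The case $\mathbb K=\mathbb Q$ covers Lebesgue measure on the countable algebra generated by the intervals $[a,b)\subset[0,1)$ with rational endpoints, which lies outside the setting of [7, 8].
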